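# Learning All Hidden Layers of a Deep CNN via Stein's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's identity yields the span of the first-layer filters of a convolutional neural network (CNN) without any knowledge of the later layers. Two obstacles stand in the way of going deeper: hidden ReLU features and overlapping patches have no density, and estimation errors may grow from layer to layer. We overcome both for batch-normalized ReLU networks of arbitrary depth with several channels, overlapping patches, Gaussian inputs and an unknown link function on top. We assume diffuse, well-conditioned filters and a non-degenerate link. The stride must exceed a fixed polynomial in the number of channels, the overlap and the conditioning, but it need not grow with the depth. Under these conditions, a polynomial-time spectral method recovers every individual filter of every hidden layer at the rate $n^{-1/2}$, up to logarithms. For deep networks with large strides on $P$ pixels, $P^{1/2+o(1)}$ samples suffice. For a fixed architecture, no estimator improves the exponent $1/2$. The main tool is a recursive construction of score functions for hidden features from the score of the pixels.

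## 1 Introduction

Convolutional networks build their representations by stacking layers of shared filters. The filters are usually fitted by gradient descent, and little is known about when any efficient method can find them. Most recovery guarantees concern one hidden layer. Those for deeper CNNs allow one filter per layer and no overlap between patches.

Yang, Shi, Cao and Feng (2026) proposed a statistical route. They treat everything above the first convolution as an unknown link function, and estimate the span of the first-layer filters by a singular value decomposition (SVD) of a Stein moment. They leave overlapping patches and deeper layers open. For depth they name two difficulties: the scores of hidden features are hard to estimate, and errors may accumulate.

The first difficulty is more than a problem of estimation. ReLU features have atoms, and a matrix of overlapping patches has repeated entries, so neither has a score in the usual sense. There is also a third difficulty. The input to the next layer depends on the individual filters, so their span is not enough.

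This paper treats depth, overlap and multiple channels together, and keeps the link unknown. It makes four contributions.

- We construct scores for the hidden features of every layer. No density is estimated.
- We give an SVD-based method that recovers each filter of a layer from such scores. Its error is linear in the error of the previous layer, with a factor independent of the filter size and the depth.
- We deduce that all hidden layers are recovered in polynomial time at every depth, with no error floor. The sample size can be close to the square root of the number of pixels.
- We show that this dependence on the image size is optimal for a fixed architecture.

The main restriction is that the stride must be large compared with the number of channels and the overlap. The results are theoretical, and no constant has been optimized.

### 1.1 Related works

The use of Stein's identity (Stein, 1981) to find the first layer of a deep network appears in Sedghi and Anandkumar (2014). Goel and Panigrahy (2019) recover the lowest layer under high activation thresholds, and ask whether all layers can be learned recursively. For CNNs with one hidden layer, guarantees are given by Brutzkus and Globerson (2017) and Cao and Gu (2019) for one filter, by Zhong, Song and Dhillon (2017) for several, and by Goel, Klivans and Meka (2018) for one filter with overlap.

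The closest work is Oymak and Soltanolkotabi (2018), from whom we take the assumption of diffuse filters. For deep non-overlapping CNNs with one filter per layer and smooth activations, they show that the first Stein moment is nearly a rank-one tensor. Their error bound contains a term of order (depth)$/\sqrt{\text{filter size}}$ that does not vanish with $n$, and they do not prove that their tensor problem can be solved efficiently. Bruna (2026) and Dai and Bruna (2026) analyze spectral methods and stochastic gradient descent in a related multiscale model, again with one index per layer.

General ReLU networks with two hidden layers are hard to learn under Gaussian inputs, under cryptographic assumptions (Chen, Gollakota, Klivans and Meka, 2022). The algorithm of Chen, Klivans and Meka (2021) is exponential in the network size. Other results at large depth concern discrete generative models (Ren, Dandi, Krzakala and Lee, 2026), quadratic residual networks (Allen-Zhu and Li, 2023), or polynomial networks with chosen queries (Tang, Chen, Ding and Fang, 2026). We know of no earlier polynomial-time recovery guarantee from random samples for multi-channel ReLU CNNs of unbounded depth, even without overlap and with a known link.

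Several ingredients are borrowed. Our scores are localized integration-by-parts weights, as in Malliavin calculus (Nualart, 2006). Improving an average derivative estimate by iteration goes back to Hristache, Juditsky and Spokoiny (2001). We separate filters by simultaneous diagonalization (Leurgans, Ross and Abel, 1993). The role of the square root of the dimension in quadratic statistics is known from Ingster, Tsybakov and Verzelen (2010) and Kong and Valiant (2018).

Section 2 presents the model and the estimator, Section 3 the guarantees, and Section 4 the limitations. Proofs are in the Supplementary Material.

*Notations.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The standard basis vectors are $\mathbf 1_c$, indicators are $\mathbb I\{\cdot\}$, and $t_+=\max(t,0)$. For a vector field $V$, we put $\partial_V\psi=\langle\nabla\psi,V\rangle$. Finally, $\chi(t)=\min(t_+,1)^2$, and $\bar\chi=\mathbb E\chi(Z)$ for $Z\sim N(0,1)$.

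## 2 Deep CNNs, index models, and their connections

### 2.1 Deep CNN and index model

The network has $L+1$ convolutions with stride $s$ and filters of size $ks\times ks$, where $L\ge1$. Patches overlap when $k\ge2$. Put $d=s^2$.

The image has $P$ pixels on a square torus whose side is a multiple of $s^{L+1}$, so $P\ge d^{L+1}$. The sites of level $\ell$ form the torus $\mathcal V_\ell$ of side $\sqrt P/s^\ell$. Level $\ell$ has $R_\ell\le R$ channels. The input $X=h^0\in\mathbb R^{\mathcal V_0\times[R_0]}$ has independent $N(0,1)$ entries.

The filters $B^\ell_r\in\mathbb R^{ks\times ks\times R_{\ell-1}}$, $r\in[R_\ell]$, satisfy $|B^\ell_r|=1$ and act by
$$(h\star B)_v=\sum_{j\in\{0,\dots,ks-1\}^2}\ \sum_{r'}B(j,r')\,h_{sv+j,r'}.$$
Each hidden layer $1\le\ell\le L$ applies a convolution, population batch normalization and ReLU:
$$z^\ell_{v,r}=\frac{(h^{\ell-1}\star B^\ell_r)_v-\mathbb E(h^{\ell-1}\star B^\ell_r)_v}{\sigma^\ell_r},\qquad h^\ell_{v,r}=(z^\ell_{v,r})_+ .$$
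Here $\sigma^\ell_r$ makes the variance one. We observe $n$ independent copies of $(X,Y)$, where
$$\mathbb E(Y\mid X)=F(X)=f\big(h^L\star B^{L+1}_1,\dots,h^L\star B^{L+1}_{R_{L+1}}\big)\tag{1}$$
and the link $f$ is unknown. The architecture is known. Our targets are the filters of all $L$ hidden layers. The last convolution is a nuisance parameter, since $f$ can absorb any invertible mixing of its channels. For linear $f$, model (1) is an ordinary CNN with $L$ hidden layers.

To write a layer in index form, we cut each filter into $k^2$ pieces of size $s\times s$. Let $\mathcal I=\{0,\dots,k-1\}^2$ and $\mathcal B=\{0,\dots,s-1\}^2$. The pieces are indexed by $c=(i,r)\in\mathcal I\times[R_\ell]$, and there are $m=k^2R_\ell$ of them. We drop the superscript $\ell$ when the layer is clear. Define the $m\times dR_{\ell-1}$ matrix $\Theta$ and the block $x_v$ by
$$\Theta_{(i,r),(j,r')}=B_r(si+j,r')/\sigma_r,\qquad x_v=(h^{\ell-1}_{sv+j,r'})_{j\in\mathcal B,\,r'},$$
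with $\sigma_r^{L+1}=1$. Then
$$\zeta_v=\Theta(x_v-\mathbb Ex_v),\qquad z_{v,r}=\sum_{i\in\mathcal I}\zeta_{v+i,(i,r)}.\tag{2}$$
Thus $F$ depends on the disjoint blocks $x_v$ only through the indices $\zeta_v\in\mathbb R^m$.

### 2.2 Scores for hidden features

For a bounded Lipschitz vector field $V$ on the space of images, define its score by
$$S(V)=\langle X,V(X)\rangle-\operatorname{div}V(X).$$
Gaussian integration by parts and the product rule give
$$\mathbb E[Y\,S(V)]=\mathbb E[\partial_VF],\qquad \mathbb ES(V)=0,\qquad S(\psi V)=\psi S(V)-\partial_V\psi,\tag{3}$$
for Lipschitz $F$ and bounded Lipschitz $\psi$. Constant fields give the usual first-order Stein identity. To reach a hidden layer, we seek fields that move one hidden feature and leave the other features of that layer fixed.

The *cell* $v$ of level $\ell$ is the set of pixels $s^\ell v+\{0,\dots,s^\ell-1\}^2$. A function has *radius* $\varrho$ at $v$ if it depends only on cells within $\ell_\infty$-distance $\varrho$ of $v$. For a field, we also require its components to vanish outside these cells. *Local* means radius $k$. When $s\ge k$, induction shows that $\zeta_v$ has radius $1$ and $h_{v,r}$ is local at $v$. All families of features, fields and weights below are translation equivariant.

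**Definition 2.1.** A *score system* at level $\ell$, with accuracy $\epsilon$ and size $G\ge1$, consists of functions $\hat h_{u,r}$, speeds $q_{u,r}\in[0,1]$ and Lipschitz fields $Q_{u,r}$, all local at $u\in\mathcal V_\ell$, with the following properties.

(a) $\|\hat h_{u,r}-h^\ell_{u,r}\|_2\le\epsilon$, and for all $(u',r')$,
$$\big\|\partial_{Q_{u,r}}h^\ell_{u',r'}-q_{u,r}\mathbb I\{(u',r')=(u,r)\}\big\|_2\le\epsilon.$$

(b) $|\mathbb Eq_{u,r}-\bar\chi|\le d^{-1/4}+\epsilon$.

(c) $\hat h_{u,r}$ and $q_{u,r}$ are $G$-Lipschitz, $|Q_{u,r}|\le G$, and $\|S(Q_{u,r})\|_4\le G^2$.

At level $0$, the choice $\hat h=X$, $q=\bar\chi$, $Q_{u,r}=\bar\chi\mathbf 1_{(u,r)}$ has accuracy $0$ and size $1$.

### 2.3 Filter estimation via Stein's method and SVD

Suppose a score system at level $\ell-1$ is given. For $v\in\mathcal V_\ell$, collect its members over the block $sv+\mathcal B$ into a vector $\hat x_v$, a diagonal matrix $\mathbf q_v$, and a matrix $\mathbf Q_v$ whose columns are the fields.

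A *weight* is a family $t=(t_v)$ of bounded, Lipschitz, local matrices with $dR_{\ell-1}$ rows. Its *Stein matrix* $A[t]$ has rows
$$A[t]_v=\mathbb E\big[Y\,S(\mathbf Q_vt_v)\big],\qquad v\in\mathcal V_\ell,$$
where $S$ acts column by column.

These matrices have too many rows to be estimated from about $\sqrt P$ samples. We only need products $A^\top A'$, which determine right singular vectors, regression coefficients and angles. We estimate such a product by $\hat A_1^\top\hat A'_2$, using sample means over two fresh batches. We then take the entrywise median of $C_0T$ repetitions, and symmetrize when $A=A'$. Here $T=\lceil\log_2(nP/\delta)\rceil$, $\delta\in(0,1)$ is the failure probability, and $C_0$ is a large absolute integer. Means and covariances are also estimated by medians over fresh batches, and all batches have equal size. Every quantity in the steps below is computed from these estimates.

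For an $m\times dR_{\ell-1}$ matrix $W$ with orthonormal rows, put
$$H_v=W\mathbf q_vW^\top,\qquad \omega_v=\min\big\{1,\,(2-8|H_v/\bar\chi-I|^2)_+\big\},\qquad K_v=\omega_vH_v^{-1},$$
with $K_v=0$ when $\omega_v=0$. We have $H_v\succeq\bar\chi I/2$ wherever $\omega_v>0$, so $K_v$ is a bounded Lipschitz function of $H_v$. Let $\Lambda=2kR\kappa$, where $\kappa\ge1$ is the constant in the assumptions of Section 3, and let $\eta=\Lambda^{-C_0}$.

**Step 1. Estimate the span.** Let the rows of $W$ be the top $m$ right singular vectors of $A[I]$. Then repeat $T$ times: replace them by those of
$$A\big[\omega I-W^\top KW(\mathbf q-\bar\chi I)\big].$$
Fix the final $W$. Let $y_v$ be $W\hat x_v$ minus its estimated mean. For a scalar family $\phi=(\phi_v)$, write $A\{\phi\}=A[\phi W^\top K]$.

**Step 2. Separate the pieces.** For $a\in[m]$, let $\phi^a_v$ be $y_{v,a}$ clipped to $[-\eta^{-1/2},\eta^{-1/2}]$, and put
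$$N_a=(A\{1\}^\top A\{1\})^{-1}A\{1\}^\top A\{\phi^a\}.$$
Draw $T$ uniform unit vectors $w$. Keep the one for which $\sum_aw_aN_a$ has the largest minimal distance between eigenvalues. Let $U=(p_1,\dots,p_m)$ contain its unit eigenvectors, with signs chosen so that $\sum_a(U^{-1})_{ca}(U^{-1}N_aU)_{cc}>0$ for each $c$.

**Step 3. Assemble the pieces.** For $e\in\mathcal I$, put $\psi^e_u=\prod_{e'\in\mathcal I\setminus\{e\}}\omega_{u-e+e'}$, and let row $v$ of $A^e$ be row $v+e$ of $A\{\psi^e\}$. Call $c$ an *$e$-neighbor* of $c'$ if the squared sine of the angle between $A^ep_c$ and $A^0p_{c'}$ is at most $\eta^{1/8}$.

Give the labels $(0,r)$, $r\in[R_\ell]$, to the indices that have an $e$-neighbor for every $e$. Give these neighbors the labels $(e,r)$. Put
$$\rho_{(i,r)}=\frac{\langle A^ip_{(i,r)},A^0p_{(0,r)}\rangle}{|A^0p_{(0,r)}|^2},\qquad \hat M=\operatorname{diag}\Big(\frac{\rho_{(i,r)}}{\tau_r}\Big)U^{-1},\qquad \hat z_{v,r}=\sum_i(\hat My_{v+i})_{(i,r)},$$
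where $\tau_r>0$ makes the estimated variance of $\hat z_{v,r}$ equal to one.

**Step 4. Refine on the inactive side of the ReLU.** Repeat $T$ times: for each $c=(i,r)$, replace $p_c$ by the last right singular vector of $A\{\phi\}$ with $\phi_v=\chi(-\hat z_{v-i,r})$, taking the sign closer to the old $p_c$, and then redo Step 3.

**Step 5. Output the filters and the next scores.** Join the rows $(i,r)$, $i\in\mathcal I$, of $\hat MW$ into one array, and normalize it to obtain $\hat B^\ell_r$. Put
$$\hat h^\ell_{v,r}=(\hat z_{v,r})_+,\qquad q^\ell_{v,r}=\omega_v\chi(\hat z_{v,r}),\qquad Q^\ell_{v,r}=\chi(\hat z_{v,r})\,\mathbf Q_vW^\top K_v\hat M^{-1}\mathbf 1_{(0,r)}.$$

We run these steps for $\ell=1,\dots,L$, and stop with an arbitrary output if a step is undefined. Steps 1, 3 and 4 rest on identities that are exact at the true filters, whatever the later layers are. Gaussian approximations are used only to start the iterations and to show that they contract. This is why there is no error floor.

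## 3 Theoretical guarantees for filter estimation

### 3.1 Theoretical guarantees for one layer

**Assumption 1.** For each $1\le\ell\le L+1$, every entry of every $B^\ell_r$ is at most $\kappa/\sqrt d$ in absolute value. Moreover, the shifted pieces
$$j\mapsto B^\ell_r(si+j-e,r')\,\mathbb I\{j-e\in\mathcal B\},\qquad j\in\mathbb Z^2,$$
indexed by $i\in\mathcal I$, $r$, $r'$ and $\|e\|_\infty\le k-1$, have a Gram matrix with smallest eigenvalue at least $\kappa^{-2}$.

This is a deterministic condition on each layer separately, and typical filters satisfy it. Suppose the entries are independent random signs, scaled to give unit norm. The Gram matrix has at most $D=4k^4R^2$ rows. Relative to the diagonal, each off-diagonal entry is $1/d$ times a sum of at most $d$ independent signs. By Hoeffding's inequality and Gershgorin's theorem, Assumption 1 holds with $\kappa=2k\sqrt R$, except with probability $(L+1)D^2e^{-d/(8D^2)}$.

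**Assumption 2.** The link $f$ is Lipschitz. It has a bounded measurable gradient $\nabla f$ for which the chain rule holds almost everywhere under composition with Lipschitz maps. With $\nabla f$ evaluated at the argument in (1),
$$\|Y\|_4\le\kappa,\qquad\|\nabla f\|_2\le\kappa,\qquad|\mathbb E\nabla f|\ge1/\kappa.$$

The chain rule holds for compositions of Lipschitz $C^1$ maps, ReLUs and max-pooling, so $f$ may itself be a neural network. The last inequality is the usual non-degeneracy condition for a first-order Stein method. No rank condition is needed. We assume nothing about the signal that reaches the hidden layers, since its strength is derived in Lemma S4.

Write
$$\tilde n=\frac n{\log^2(nP/\delta)},\qquad r_n=\sqrt{\frac d{\tilde n}}+\frac{\sqrt{Pd}}{\tilde n}.$$

**Theorem 3.1.** There is an absolute constant $C_1$ with the following property. Suppose Assumptions 1 and 2 hold and $d\ge\Lambda^{C_1}$. Let $1\le\ell\le L$, and fix a score system at level $\ell-1$ with accuracy $\epsilon$ and size $G$. Put $\nu=\Lambda^{C_1L}G^4r_n$, and suppose $\epsilon+\nu\le\eta$. Then, with probability at least $1-\delta/L$ and after relabeling the channels of level $\ell$,
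$$\max_r|\hat B^\ell_r-B^\ell_r|\le\Lambda^{C_1}(\epsilon+\nu),$$
and Step 5 gives a score system at level $\ell$ with accuracy $\Lambda^{C_1}(\epsilon+\nu)$ and size $\Lambda^{C_1}G$.

The essential point is the factor multiplying $\epsilon$. The signal at level $\ell$ can be exponentially small in $L-\ell$, but the bias caused by the earlier layers is proportional to that same signal. The factor therefore involves neither $L$ nor $d$.

### 3.2 Generalization to all layers

Our main result follows by iterating Theorem 3.1.

**Theorem 3.2.** There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, $d\ge\Lambda^C$, and $\Lambda^{CL}r_n\le1$. Then, with probability at least $1-\delta$ and after relabeling channels, for all $\ell\le L$, $r$ and $v$,
$$\max\Big\{|\hat B^\ell_r-B^\ell_r|,\ \|\hat h^\ell_{v,r}-h^\ell_{v,r}\|_2\Big\}\le\Lambda^{CL}\left(\sqrt{\frac d{\tilde n}}+\frac{\sqrt{Pd}}{\tilde n}\right).$$
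The estimator uses $\mathrm{poly}(P,n)$ arithmetic operations and eigendecompositions of matrices of order at most $P$.

No condition links the depth to the filter size. Since $P\ge d^{L+1}$, we have $\Lambda^{CL}\le P^\alpha$ with $\alpha=C\log\Lambda/\log d\le1$. Hence error $\varepsilon\le1$ is reached once
$$\tilde n\ge4P^{2\alpha}\left(\frac d{\varepsilon^2}+\frac{\sqrt{Pd}}\varepsilon\right),\qquad\text{where}\quad\sqrt{Pd}\le P^{\frac12+\frac1{2L+2}}.$$

This has three consequences. First, samples and time are polynomial in $P$ and $1/\varepsilon$ with absolute exponents. That includes a fixed filter size with depth of order $\log P$, the largest depth the architecture allows. Second, if $L\to\infty$ and $\Lambda=d^{o(1)}$, then $P^{1/2+o(1)}$ samples give any fixed accuracy. Third, for fixed $L$ and $\Lambda$ and for $\tilde n\ge P$, every hidden filter is estimated at the rate $\sqrt{d/n}$ up to logarithms. This is the rate that Yang et al. (2026) state for the span of the first layer.

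### 3.3 Optimality in the image size

**Theorem 3.3.** There is an absolute constant $C$ with the following property. Suppose $\kappa\ge(2kR)^C$, $d\ge\Lambda^C$ and $1\le n\le\Lambda^{-C}\sqrt{P/d^{L+1}}$. Take any two collections of filters satisfying Assumption 1, and any test between them. For one of the two collections, there is a linear link with Gaussian noise, satisfying Assumption 2, under which the test errs with probability at least $1/3$.

For a fixed architecture and growing images, the sample complexity of filter recovery is therefore $\sqrt P$ up to logarithms. The theorem does not assert that the dependence on $L$ is optimal.

## 4 Discussions

Stein's method can be carried through all hidden layers of a multi-channel CNN with overlapping patches, while the link remains unknown. The score of the pixels is the only score needed.

Several restrictions remain. The condition $d\ge\Lambda^C$ excludes the small filters and unit strides that are common in practice. We use it to show that the response is nearly linear in each single hidden feature, and we do not know a substitute for it. The pixels are independent Gaussians. The normalization has no learned shift, and estimating one would seem to require small-scale density bounds for hidden features that are uniform in the depth. Finally, when the last feature map is small, Theorem 3.3 says little. In that regime we do not know whether polynomial-time methods need about $\sqrt P$ samples.

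# Supplementary Material

Section S1 establishes properties of the true network. Section S2 proves the theorems of Section 3.

We write $a\lesssim b$ if $a\le\Lambda^{C'}b$ for an absolute constant $C'$ that does not depend on $C_0$, and $a\asymp b$ if also $b\lesssim a$. A scalar, vector or matrix is $O(b)$ if its norm $|\cdot|$ is $\lesssim b$, and $O_2(b)$ if its norm $\|\cdot\|_2$ is $\lesssim b$.

Each induction over layers carries hypotheses with explicit constants, so only finitely many constants $C'$ occur. We fix $C_0$ so large that every $O(\eta^{1/8})$ term is negligible against every quantity $\gtrsim1$. We then take $C_1\ge4C_0$, so that $d^{-1/4}\le\eta$. In particular, $s$ is much larger than $k$.

We use two published results.

*Normal approximation* (Ross, 2011, Section 3.2). Let $\gamma_j$ be centered variables with dependency neighborhoods of size at most $D$, and suppose their sum has variance one. The Wasserstein-1 distance from the sum to $N(0,1)$ is at most an absolute constant times
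$$D^2\sum_j\mathbb E|\gamma_j|^3+D^{3/2}\Big(\sum_j\mathbb E\gamma_j^4\Big)^{1/2}.$$

*Davis–Kahan* (Yu, Wang and Samworth, 2015, Theorem 2). Suppose a group of consecutive eigenvalues of a symmetric matrix is separated from the others by $\gamma>0$. A symmetric perturbation $E$ changes the corresponding spectral projector by at most $2^{3/2}|E|/\gamma$ in Frobenius norm.

## S1 Auxiliary lemmas

Let $\mathcal F^\ell_v$ be generated by the cells of level $\ell$ within distance $3k$ of $v$.

**Lemma S1.** Fix a level. Let each $\gamma_j$ be $\mathcal F_u$-measurable for some site $u$, with at most $R$ variables assigned to each site. For $p\in\{2,4\}$ and every $\psi\in L^2$,
$$\Big\|\sum_jw_j(\gamma_j-\mathbb E\gamma_j)\Big\|_p\lesssim|w|\max_j\|\gamma_j\|_p,\qquad\sum_u\big\|\mathbb E[\psi\mid\mathcal F_u]-\mathbb E\psi\big\|_2^2\lesssim\|\psi\|_2^2.$$
In particular, $\sum_j\operatorname{Cov}(\psi,\gamma_j)^2\lesssim\|\psi\|_2^2\max_j\|\gamma_j\|_2^2$. The hidden factors are polynomial in $k$ and $R$ alone.

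*Proof.* Each $\mathcal F_u$ shares pixels with at most $(12k+1)^2$ others. Greedy coloring splits the indices into $\lesssim1$ classes, each with mutually independent $\sigma$-fields. Within a class, the first bound follows by expanding the $p$-th power, and the second is Bessel's inequality. The last claim follows from the second by Cauchy–Schwarz. ∎

The next lemma shows that the features remain non-degenerate and nearly Gaussian at every depth.

**Lemma S2.** The following hold for $1\le\ell\le L$.

(a) $\sigma_r\asymp1$. The entries of $\Theta$ are $O(d^{-1/2})$, and its $m$ singular values are $\asymp1$.

(b) $\Sigma=\operatorname{Cov}(\zeta_v)$ has eigenvalues $\asymp1$, and $\operatorname{Cov}(\zeta_u,\zeta_v)=O(d^{-1/2})$ for $u\ne v$. Also $\|\zeta_v\|_4\lesssim1$ and $\mathbb Ez_{v,r}^4\le4$.

(c) A linear combination of $\lesssim1$ coordinates of the vectors $\zeta_v$, with coefficient norm $\asymp1$, has variance $\asymp1$. Its Wasserstein distance to the centered normal law of the same variance is $O(d^{-1/2})$.

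*Proof.* We use the induction hypothesis
$$\mathbb E(h^{\ell-1}_{0,r})^4\le4,\qquad\sum_e\mathbb E\varphi_{e,r}^2\ge\tfrac1{64},\tag{S1}$$
where $\varphi_{e,r}=\mathbb E[h^{\ell-1}_{0,r}\mid\text{cell }e\text{ of level }\ell-1]-\mathbb Eh^{\ell-1}_{0,r}$. It holds for the pixels. The side of a receptive field, measured in cells, starts at $1$ and evolves by $x\mapsto k+(x-1)/s$. It therefore never exceeds $2k-1$, and $\varphi_{e,r}=0$ unless $e\in\{0,\dots,2k-2\}^2$.

Let $\Theta^\circ$ and $\zeta^\circ$ be defined without division by $\sigma_r$. Lemma S1 gives $\|\zeta^\circ_v\|_4\lesssim1$. Between two different blocks there are $\lesssim s$ dependent pairs of features, each contributing $O(1/d)$ to the covariance. So $\operatorname{Cov}(\zeta^\circ_u,\zeta^\circ_v)=O(d^{-1/2})$.

For $w\in\mathbb R^m$, extend $w'=(\Theta^\circ)^\top w$ by zero outside $\mathcal B$. Bessel's inequality over the independent cells, translation invariance and Assumption 1 give
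$$\operatorname{Var}(w^\top\zeta^\circ_0)\ge\mathbb E\sum_u\Big(\sum_{e,r'}w'(u-e,r')\varphi_{e,r'}\Big)^2\ge\frac{|w|^2}{\kappa^2}\sum_{e,r'}\mathbb E\varphi_{e,r'}^2\ge\frac{|w|^2}{64\kappa^2}.$$
By (2), $\sigma_r\asymp1$. Part (a) and the claims on $\zeta$ in (b) follow, as does the variance bound in (c).

The combination in (c) is a sum of $\lesssim d$ terms of $L^4$ norm $\lesssim d^{-1/2}$, with dependency neighborhoods of size $\lesssim1$. The normal approximation bound gives (c).

A joint cumulant of four terms of $z_{v,r}$ vanishes unless they are connected through shared pixels. There are $\lesssim d$ connected quadruples, each contributing $O(d^{-2})$. Hence $\mathbb Ez_{v,r}^4=3+O(1/d)\le4$.

It remains to prove the second half of (S1) at level $\ell$. Delete from $z=z_{0,r}$ the $\lesssim s$ terms that depend on more than one cell of level $\ell$. The result $z'$ is a sum of centered functions of single cells, and $z-z'=O_2(d^{-1/4})$. The projection of $z_+$ onto the space of such sums has norm at least
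$$\frac{\operatorname{Cov}(z_+,z')}{\|z'\|_2}=\mathbb Ez_+^2+O(\eta)\ge(\mathbb Ez_+)^2-O(\eta)=\frac1{2\pi}-O(\eta)\ge\frac18.$$
The squared norm of this projection is the sum in (S1). ∎

Fix a site $v$. For $c=(i,r)$, write $z_c=z_{v-i,r}$ and $D_c=\mathbb I\{z_c>0\}$. Thus $z_c$ is the only preactivation that contains $\zeta_{v,c}$. Let $\mathbf D_v=\operatorname{diag}(D_c)$.

**Lemma S3.** The following hold for $1\le\ell\le L$.

(a) $\mathbb ED_c=\frac12+O(\eta)$, and $\mathbb P(|z_c|\le t)\lesssim t$ for $t\ge\eta$.

(b) $\operatorname{Cov}(D_c,\gamma)=O(\eta)$ for every $\gamma\in[0,1]$ that is local at a site of level $\ell-1$.

(c) $\mathbb E[D_c\zeta_{v,c'}]=(2\pi)^{-1/2}\Sigma_{cc'}+O(\eta)$.

(d) $\mathbb E[D_{c'}\chi(-z_c)]\gtrsim1$ for $c'\ne c$.

*Proof.* (a) The Wasserstein error in Lemma S2(c) is $O(\eta^2)$. Approximate the indicators from above and below by $\eta^{-1}$-Lipschitz functions.

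(b) Let $z''$ be the sum of the terms of $z_c$ that share a pixel with $\gamma$. Then $z''=O_2(\eta^2)$, and $z_c-z''$ is independent of $\gamma$. Removing $z''$ changes $D_c$ with probability at most $\mathbb P(|z_c|\le\eta)+\mathbb P(|z''|>\eta)\lesssim\eta$.

(c) Write $z=z_c$ and $\gamma=\zeta_{v,c'}$. By convexity,
$$z_+-(z-\eta\gamma)_+\le\eta D_c\gamma\le(z+\eta\gamma)_+-z_+.$$
For $|t|\le\eta$, Lemma S2 gives $\mathbb E(z+t\gamma)_+=(2\pi)^{-1/2}(1+t\Sigma_{cc'})+O(\eta^2)$. Take expectations and divide by $\eta$.

(d) The variables $z=z_c$ and $z'=z_{c'}$ involve disjoint sets of coordinates of $\zeta$. Hence $\operatorname{Var}(z\pm z')\gtrsim1$. These two variances add up to $4$, so $2-\|z+z'\|_2\gtrsim1$. We have
$$0\le z_++z'_+-(z+z')_+\le|z|\,\mathbb I\{zz'<0\}.$$
The middle expression has mean $(2\pi)^{-1/2}(2-\|z+z'\|_2)+O(\eta)\gtrsim1$. By Cauchy–Schwarz, $\mathbb P(D_c\ne D_{c'})\gtrsim1$. By (a), the two ways of disagreeing have the same probability up to $O(\eta)$, so $\mathbb P(z'>0,\,z\le0)\gtrsim1$. By (a) again, $\mathbb P(z'>0,\,z\le-t)\gtrsim1$ for some $t\in(0,1]$ with $t\gtrsim1$. On this event $\chi(-z)\ge t^2$. ∎

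We now turn to the signal that reaches a hidden layer. Define the backpropagated gradients by
$$g^{L+1}_{v,(i,r)}=(\nabla f)_{v-i,r},\qquad(b^{\ell}_{sv+j,r})_{j\in\mathcal B,r}=(\Theta^{\ell+1})^\top g^{\ell+1}_v,\qquad g^\ell_{v,(i,r)}=\mathbb I\{z^\ell_{v-i,r}>0\}\,b^\ell_{v-i,r}.$$
For Lipschitz $z$ we have $\nabla z_+=\mathbb I\{z>0\}\nabla z$ almost everywhere. So at every level,
$$\partial_VF=\sum_ug_u^\top\partial_V\zeta_u\quad\text{almost everywhere}.\tag{S2}$$
Put $\tilde g_v=\mathbb E[g_v\mid\mathcal F_v]$ and $\bar b^{e,r}=(\mathbb Eb_{v+e,r})_{v\in\mathcal V_\ell}$. Let $\mathcal A$ be the $|\mathcal V_\ell|\times m$ matrix whose column $(i,r)$ is $\bar b^{-i,r}$. Denote its rows by $\alpha_v^\top$, and put $\lambda=\lambda_\ell=|\mathcal A|$.

**Lemma S4.** The following hold for $1\le\ell\le L$.

(a) The Gram matrix of the vectors $\bar b^{e,r}$, for $\|e\|_\infty\le k-1$ and $r\in[R_\ell]$, has eigenvalues $\asymp\lambda^2$. In particular, the singular values of $\mathcal A$ are $\asymp\lambda$.

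(b) $\sum_v\|\tilde g_v-\mathbf D_v\alpha_v\|_2^2\lesssim\lambda^2/d$. In particular, $\sum_v\|\tilde g_v\|_2^2\le4\lambda^2$.

(c) $\lambda\ge\Lambda^{-C'L}$ for an absolute constant $C'$.

*Proof.* Put $\Gamma_1^2=\sum_v|\mathbb Eg^{\ell+1}_v|^2$ and $\Gamma_2^2=\sum_v\|\tilde g^{\ell+1}_v\|_2^2$. We use downward induction with the hypothesis $\Gamma_2\le\Lambda^2\Gamma_1$. For $\ell=L$, Assumption 2 gives $\Gamma_1\ge k/\kappa$ and $\Gamma_2\le k\kappa$, so the hypothesis holds.

Take coefficients $w_{e,r}$. If $j+e\in\mathcal B$ for all $\|e\|_\infty\le k-1$, then entry $sv+j$ of $\sum w_{e,r}\bar b^{e,r}$ equals
$$\sum_{c,e,r}(\mathbb Eg^{\ell+1}_{v,c})\,w_{e,r}\,\Theta^{\ell+1}_{c,(j+e,r)}.$$
Extend $\Theta^{\ell+1}$ by zero. By Assumption 1 and Lemma S2(a), the squares of this expression, summed over all $j\in\mathbb Z^2$, give $\gtrsim|\mathbb Eg_v^{\ell+1}|^2|w|^2$. The $\lesssim s$ values of $j$ near the boundary of $\mathcal B$ contribute only an $O(s/d)$ fraction. Summing over $v$, the Gram eigenvalues are $\gtrsim\Gamma_1^2$. They are also $\lesssim\Gamma_1^2$, because $|\Theta^{\ell+1}|\lesssim1$. This proves $\lambda\asymp\Gamma_1$ and (a).

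For (b), take a site $u$ of level $\ell$ and $c=(i,r)$, and write $u-i=sv+j$ with $j\in\mathcal B$. The matrix $\mathbf D_u$ is $\mathcal F_u^\ell$-measurable, and $\mathcal F^\ell_u\subset\mathcal F^{\ell+1}_v$. Therefore
$$|(\tilde g_u-\mathbf D_u\alpha_u)_c|\le\big|\mathbb E[b_{u-i,r}\mid\mathcal F^\ell_u]-\mathbb Eb_{u-i,r}\big|\lesssim d^{-1/2}\big|\mathbb E[\tilde g^{\ell+1}_v\mid\mathcal F^\ell_u]-\mathbb E\tilde g^{\ell+1}_v\big|.$$
For fixed $v$ and $c$, sum the second moments over $j$ by Lemma S1. Then sum over $v$ and $c$. The total is $\lesssim\Gamma_2^2/d\lesssim\lambda^2/d$.

By (b) and Lemma S3(a),
$$\Big(\sum_v\|\tilde g^\ell_v\|_2^2\Big)^{1/2}\le(1+O(\eta))\lambda,\qquad\Big(\sum_v|\mathbb Eg^\ell_v|^2\Big)^{1/2}\ge\big(\tfrac12-O(\eta)\big)\lambda.$$
Their ratio is at most $3\le\Lambda^2$, which closes the induction. We have also shown $\lambda_L\gtrsim1$ and $\lambda_{\ell-1}\gtrsim\lambda_\ell$, which give (c). ∎

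For an equivariant family of $\mathcal F_v$-measurable scalars $\phi_v$, let $J\{\phi\}$ be the matrix with rows $\mathbb E[\phi_vg_v]^\top$. Lemma S4(b) gives
$$J\{\phi\}=\mathcal A\operatorname{diag}\big(\mathbb E[\phi_vD_c]\big)+O(\eta\lambda\|\phi_v\|_2).\tag{S3}$$

## S2 Proofs

### S2.1 Proof of Theorem 3.1

We first compute the Stein matrices and bound their sampling error.

**Lemma S5.** For $u,v\in\mathcal V_\ell$,
$$\partial_{\mathbf Q_v}\zeta_u=\mathbb I\{u=v\}\,\Theta\mathbf q_v+\mathcal E_{uv},\qquad\mathcal E_{uv}=O_2(\epsilon),\tag{S4}$$
and $\mathcal E_{uv}=0$ when $u$ and $v$ are more than distance $2$ apart. If a weight satisfies $\|t_v\|_{\rm op}\le\tau$, then
$$A[t]=\big(\mathbb E[\tilde g_v^\top\Theta\mathbf q_vt_v]\big)_v+O(\tau\epsilon\lambda).\tag{S5}$$
In particular, $A[t]=O(\tau\lambda)$.

*Proof.* Each field in $\mathbf Q_v$ moves $\lesssim1$ features of level $\ell-1$. So each column of $\mathcal E_{uv}$ combines $\lesssim1$ of the errors in Definition 2.1(a), with coefficients $O(d^{-1/2})$. There are $\lesssim d$ columns, which gives (S4). Both $\mathbf Q_v$ and $\zeta_u$ have radius $1$, which gives the vanishing.

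By (3) and (S2), $A[t]_v=\sum_u\mathbb E[g_u^\top(\partial_{\mathbf Q_v}\zeta_u)t_v]$. In every nonzero term, the factor after $g_u^\top$ is $\mathcal F_u$-measurable, so we may replace $g_u$ by $\tilde g_u$. The error in row $v$ is then $\lesssim\tau\epsilon\sum_{\|u-v\|_\infty\le2}\|\tilde g_u\|_2$. Square, sum over $v$, and use Lemma S4(b). ∎

**Lemma S6.** Let $w$ be a deterministic unit vector. Then $|\mathbf Q_vw|\lesssim G$, and $w^\top\hat x_v$, $H_v$, $\omega_v$ and $K_v$ have Lipschitz constants $\lesssim G$. If $|\psi|\le\tau$ and $\psi$ is $\tau G$-Lipschitz, then $\|S(\psi\mathbf Q_vw)\|_4\lesssim\tau G^2$.

*Proof.* Each pixel lies in the support of $\lesssim1$ of the fields, so $|\sum_jw_jQ_j|^2\lesssim\sum_jw_j^2|Q_j|^2\le G^2$. The same argument applies to the gradients of $\sum_jw_j\hat h_j$ and $\sum_jw_jq_j$. Each entry of $H_v$ has the latter form with $|w|\le1$, and $\omega_v$ and $K_v$ are Lipschitz functions of $H_v$.

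The scores $S(Q_j)$ are centered and local, so Lemma S1 gives $\|S(\mathbf Q_vw)\|_4\lesssim G^2$. The product rule in (3) completes the proof. ∎

**Lemma S7.** Let $A$ be a concatenation of Stein matrices with $\lesssim d$ columns in total, whose rows may be shifted by elements of $\mathcal I$. Suppose all its scores have $L^4$ norm at most $G'$, and the batch size is $n_0$. Then, except with probability $O(d^2e^{-C_0T/8})$, the estimate of $A^\top A$ has error
$$O\Big(G'|A|\sqrt{d/n_0}+G'^2\sqrt{Pd}/n_0\Big).$$

*Proof.* Let $S_{v,a}$ be the score in row $v$ and column $a$. For a unit vector $w$, Lemma S1 gives
$$\mathbb E\Big(Y\sum_vw_vS_{v,a}\Big)^2\le\|Y\|_4^2\,\Big\|\sum_vw_vS_{v,a}\Big\|_4^2\lesssim G'^2.$$
So the covariance matrix of a batch mean of column $a$ has operator norm $\lesssim G'^2/n_0$. By independence of the two batches, entry $(a,a')$ of $\hat A_1^\top\hat A_2$ is unbiased, with variance
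$$\lesssim G'^2\big(|A_{\cdot a}|^2+|A_{\cdot a'}|^2\big)/n_0+G'^4|\mathcal V_\ell|/n_0^2.$$
By the inequalities of Chebyshev and Hoeffding, the median lies within two standard deviations of the mean, except with probability $e^{-C_0T/8}$. Sum over the $\lesssim d^2$ entries and use $|\mathcal V_\ell|\le P/d$. ∎

**Proof of Theorem 3.1.** Put $\xi=\epsilon+\nu\le\eta$, and note that $2^{-T}\le\xi$. We first analyze the steps assuming two things: each estimated product of Stein matrices has error at most $\nu\lambda^2$, and the mean and covariance of $(W\hat x_i)_{i\in\mathcal I}$ are estimated with error at most $\nu$. We verify these bounds at the end.

*Step 1.* Let $\Pi$ be the projector onto the row space of $\Theta$, and put $\theta=|W^\top W-\Pi|$. Define
$$M=\Theta W^\top,\qquad\Xi=\Theta-MW=O(\theta),\qquad\Delta_v=\mathbf q_v-\bar\chi I.$$
We have $\|\Delta_v\|_{\rm op}\le1$, and its diagonal entries have means $O(\eta)$. Also $W=W\Pi+O(\theta)$, and the entries of $W\Pi$ are $O(d^{-1/2})$ by Lemma S2(a). Lemma S1 therefore gives, for every random vector $\psi\in\mathbb R^m$,
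$$|\mathbb E[\psi^\top\Theta\Delta_v]|\lesssim\eta\|\psi\|_2,\qquad|\mathbb E[\psi^\top W\Delta_v]|\lesssim(\eta+\theta)\|\psi\|_2.\tag{S6}$$
It also gives $H_v-\bar\chi I=W\Delta_vW^\top=O_2(d^{-1/4}+\epsilon+\theta)$. By Markov's inequality,
$$\mathbb P(\omega_v<1)\lesssim(d^{-1/4}+\epsilon+\theta)^2.\tag{S7}$$

By (S5), (S6) and (S3), $A[I]=\frac{\bar\chi}2\mathcal A\Theta+O(\eta\lambda)$. The leading term has the row space of $\Theta$, and its nonzero singular values are $\asymp\lambda$. Davis–Kahan shows that the initial $W$ has $\theta\lesssim\eta$.

Now suppose $\theta\le\eta^{1/2}$, and let $t=\omega I-W^\top KW\Delta$, omitting the index $v$. Since $W\mathbf qW^\top K=\omega I$, we have the exact identity $W\mathbf qt=\bar\chi\omega W$. Substituting $\Theta=MW+\Xi$ gives
$$\Theta\mathbf qt=\bar\chi\omega\,\Theta+\omega\,\Xi\Delta-\Xi\mathbf qW^\top KW\Delta.$$
We insert this into (S5) and bound the last two terms.

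- For the third term, apply (S6) with $\psi^\top=\tilde g_v^\top\Xi\mathbf qW^\top K$. Its contribution to row $v$ is $\lesssim(\eta+\theta)\theta\|\tilde g_v\|_2$.
- In the second term, replacing $\omega$ by $1$ costs $\lesssim(\eta+\theta)\theta\|\tilde g_v\|_2$, by (S7). Replacing $\tilde g_v$ by $\mathbf D_v\alpha_v$ then costs $\lesssim\theta\|\tilde g_v-\mathbf D_v\alpha_v\|_2$. What remains has entries $\sum_c\alpha_{v,c}\Xi_{cj}\mathbb E[D_c\Delta_{jj}]$. Each expectation is $O(\eta)$ by Lemma S3(b), so this row is $O(\eta\theta|\alpha_v|)$.

Summing squares over $v$ by Lemma S4(b),
$$A[t]=\bar\chi J\{\omega\}\Theta+O\big(((\eta+\theta)\theta+\epsilon)\lambda\big).$$
By (S3) and (S7), $J\{\omega\}=\frac12\mathcal A+O(\eta\lambda)$, whose singular values are $\asymp\lambda$. Davis–Kahan shows that the new error is $\lesssim(\eta+\theta)\theta+\xi$. This is at most $\theta/2+O(\xi)\le\eta^{1/2}$. After $T$ rounds, $\theta\lesssim\xi$.

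From now on $W$ is fixed, and $M$ has singular values $\asymp1$. Lemma S1 and Definition 2.1(a) give the first relation below, and the second holds pointwise:
$$\zeta_v=My_v+O_2(\xi),\qquad\Theta\mathbf q_vW^\top K_v=\omega_vM+O(\xi).\tag{S8}$$
By (S5), for every bounded local Lipschitz family $\phi$,
$$A\{\phi\}=J\{\omega\phi\}M+O(\xi\lambda\sup|\phi|).\tag{S9}$$

*Step 2.* We have $\|\phi^a_v\|_2\le\|y_{v,a}\|_2\lesssim1$. By (S7),
$$\|\omega_v\phi_v^a-y_{v,a}\|_1\le\|1-\omega_v\|_2\|y_{v,a}\|_2+\eta^{1/2}\|y_{v,a}\|_2^2\lesssim\eta^{1/2}.$$
Put $\Psi=\sqrt{2/\pi}\,\Sigma M^{-\top}$. By (S3), (S8), (S9) and Lemma S3(c),
$$A\{1\}=\tfrac12\mathcal AM+O(\eta\lambda),\qquad A\{\phi^a\}=\tfrac12\mathcal A\operatorname{diag}(\Psi_{\cdot a})M+O(\eta^{1/2}\lambda).$$
Hence, for every unit vector $w$,
$$M\Big(\sum_aw_aN_a\Big)M^{-1}=\operatorname{diag}(\Psi w)+O(\eta^{1/2}).\tag{S10}$$

The singular values of $\Psi$ are $\asymp1$, so its rows are at mutual distance $\gtrsim1$. A uniform unit vector satisfies $\mathbb P(|\langle w,x\rangle|\le t|x|)\le2t\sqrt m$ for $x\ne0$. Thus, with probability at least $1/2$, the entries of $\Psi w$ are separated by $\gtrsim1$. Except with probability $2^{-T}$, one of the $T$ draws has this property.

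By Gershgorin's theorem, the eigenvalues in (S10) match the entries of $\Psi w$ up to $O(\eta^{1/2})$. So the selected $w$ also has separation $\gtrsim1$. Its Gershgorin discs are disjoint and have real centers, so the eigenvalues are real and simple. The eigenvector equation then shows that the eigenvectors in (S10) are proportional to $\mathbf 1_c+O(\eta^{1/2})$.

Put $\beta_c=1/|M^{-1}\mathbf 1_c|\asymp1$ and $p_c^\circ=\beta_cM^{-1}\mathbf 1_c$. After reordering, $p_c=\pm p_c^\circ+O(\eta^{1/2})$. The sign statistic of Step 2 equals $\pm\sqrt{2/\pi}\,\Sigma_{cc}/\beta_c+O(\eta^{1/2})$, with the same sign. So the plus sign is selected, and
$$\vartheta:=\max_c|p_c-p_c^\circ|\le\eta^{1/4}.$$

*Step 3.* Suppose $\vartheta\le\eta^{1/4}$. Put $\Omega_v=\prod_{e\in\mathcal I}\omega_{v+e}$ and
$$\check b^{e,r}=\big(\mathbb E[\Omega_v\,\mathbb I\{z_{v+e,r}>0\}\,b_{v+e,r}]\big)_v.$$
By (S9) and the definition of $g$, for $e,i\in\mathcal I$,
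$$A^ep_{(i,r)}=\beta_{(i,r)}\check b^{e-i,r}+O((\vartheta+\xi)\lambda).\tag{S11}$$
By (S3) and (S7), $\check b^{e-i,r}=\frac12\bar b^{e-i,r}+O(\eta\lambda)$. By Lemma S4(a), these vectors have norms $\asymp\lambda$, and two of them with different indices make an angle whose sine is $\gtrsim1$.

The estimated squared sine between $A^ep_{(i,r)}$ and $A^0p_{(i',r')}$ is therefore $O(\eta^{1/4})$ if $r=r'$ and $i=i'+e$, and is $\gtrsim1$ otherwise. Moreover, $i'+e\in\mathcal I$ holds for all $e\in\mathcal I$ only if $i'=0$. So the labels are correct up to a permutation of channels.

By (S11), $\rho_{(i,r)}=\beta_{(i,r)}/\beta_{(0,r)}+O(\vartheta+\xi)$. Also $U^{-1}=\operatorname{diag}(\beta)^{-1}M+O(\vartheta)$. So, up to $O(\vartheta+\xi)$, row $(i,r)$ of $\operatorname{diag}(\rho)U^{-1}$ is row $(i,r)$ of $M$ divided by $\beta_{(0,r)}$. Since $\operatorname{Var}z_{v,r}=1$, equations (2) and (S8) give $\tau_r=1/\beta_{(0,r)}+O(\vartheta+\xi)$. Consequently,
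$$\hat M=M+O(\vartheta+\xi),\qquad\hat z_{v,r}-z_{v,r}=\sum_i\big((\hat MM^{-1}-I)\zeta_{v+i}\big)_{(i,r)}+O_2(\xi).\tag{S12}$$
The sum has $L^4$ norm $\lesssim\vartheta+\xi$.

*Step 4.* If $m=1$, then already $\vartheta=0$. Otherwise fix $c=(i,r)$, and let $\hat z_c=\hat z_{v-i,r}$ and $\phi_v=\chi(-\hat z_c)$. Then $D_c\phi_v\le\min(|\hat z_c-z_c|,1)^2$. Use (S12) and the inequality $\min(|x+x'|,1)^2\le2x^2+2|x'|$ to get
$$\|D_c\phi_v\|_2\lesssim\vartheta^2+\xi.$$
Since $\tilde g_{v,c}=D_c\tilde g_{v,c}$, column $c$ of $J\{\omega\phi\}$ is $O((\vartheta^2+\xi)\lambda)$.

For $c'\ne c$, Lemma S3(d), (S7) and (S12) give $\mathbb E[\omega_v\phi_vD_{c'}]\asymp1$. By (S3), the other $m-1$ columns of $J\{\omega\phi\}$ form a matrix with singular values $\asymp\lambda$.

By (S9), $A\{\phi\}$ is thus within $O((\vartheta^2+\xi)\lambda)$ of a matrix whose kernel is spanned by $p_c^\circ$ and whose other singular values are $\asymp\lambda$. Davis–Kahan shows that the new value of $\vartheta$ is $\lesssim\vartheta^2+\xi$. This is at most $\vartheta/2+O(\xi)\le\eta^{1/4}$. After $T$ rounds, $\vartheta\lesssim\xi$.

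*Step 5.* We now have $\hat MW=\Theta+O(\xi)$. The joined rows equal $B_r/\sigma_r+O(\xi)$, and normalizing gives $|\hat B_r-B_r|\lesssim\xi$. It remains to check Definition 2.1. The new objects are local, because $y_v$, $\omega_v$, $K_v$ and $\mathbf Q_v$ have radius $1$.

For (a), equation (S12) gives $\hat z_{v,r}-z_{v,r}=O_2(\xi)$, and hence the same bound for $\hat h^\ell_{v,r}-h^\ell_{v,r}$. By (S4) and (S8),
$$\partial_{Q^\ell_{v,r}}\zeta_u=\mathbb I\{u=v\}\,q^\ell_{v,r}\mathbf 1_{(0,r)}+O_2(\xi).$$
The coordinate $\zeta_{v,(0,r)}$ enters only $z_{v,r}$. Therefore
$$\partial_{Q^\ell_{v,r}}h^\ell_{u,r'}=\mathbb I\{(u,r')=(v,r)\}\,\mathbb I\{z_{v,r}>0\}\,q^\ell_{v,r}+O_2(\xi).$$
The second indicator can be dropped, since $q^\ell_{v,r}\mathbb I\{z_{v,r}\le0\}\le|\hat z_{v,r}-z_{v,r}|$.

For (b), the function $\chi$ is $2$-Lipschitz. By (S7) and Lemma S2(c),
$$|\mathbb Eq^\ell_{v,r}-\bar\chi|\le\mathbb P(\omega_v<1)+2\|\hat z_{v,r}-z_{v,r}\|_2+O(d^{-1/2})\lesssim d^{-1/2}+\xi.$$
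This is at most $d^{-1/4}+\Lambda^{C_1}\xi$.

For (c), the field $Q^\ell_{v,r}$ is a sum of $m$ terms $\psi\mathbf Q_vw$. In each of them, $w$ is a row of $W$, $|\psi|\lesssim1$, and $\psi$ has Lipschitz constant $\lesssim G$. Lemma S6 gives all the required bounds with size $\lesssim G$.

*Sampling errors.* Consider the estimates in the order in which they are made. Condition on the past, and suppose all earlier estimates met their tolerances and any earlier random draw succeeded. The current fields are then fixed. By the bounds above, each is a sum of $\lesssim1$ terms as in Lemma S6, with $\tau\lesssim\eta^{-1/2}$. So Lemma S7 applies with $G'\lesssim\eta^{-1/2}G^2$ and $|A|\lesssim\eta^{-1/2}\lambda$.

The whole procedure uses $\lesssim LT^2$ batches, so $n_0\gtrsim\tilde n/L$. The error divided by $\lambda^2$ is therefore
$$\lesssim\eta^{-1}L\,G^4(\lambda^{-1}+\lambda^{-2})\,r_n.$$
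By Lemma S4(c), this is at most $\nu$ when $C_1$ is large enough.

The coordinates of $W\hat x_i$ have Lipschitz constants $\lesssim G$. By Gaussian concentration, their centered $L^4$ norms are $\lesssim G$. The same median argument estimates their means and covariances with error $O(G^2/\sqrt{n_0})\le\nu$.

One layer makes $\lesssim T$ estimates. The total failure probability is at most $2^{-T}+O(Td^2e^{-C_0T/8})\le\delta/L$. ∎

### S2.2 Proof of Theorem 3.2

Start from the score system at level $0$, and apply Theorem 3.1 for $\ell=1,\dots,L$, conditionally on the earlier batches. Relabeling the channels of one level permutes the input channels of the next, and preserves both assumptions.

The sizes are at most $\Lambda^{C_1L}$, so every value of $\nu$ is at most $\bar\nu=\Lambda^{5C_1L}r_n$. The accuracies satisfy $\epsilon_0=0$ and $\epsilon_\ell\le\Lambda^{C_1}(\epsilon_{\ell-1}+\bar\nu)$. Hence, for a large enough absolute constant $C$,
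$$\epsilon_\ell+\bar\nu\le(2\Lambda^{C_1})^\ell\,\bar\nu\le\eta\,\Lambda^{CL}r_n\le\eta.$$
So the hypothesis of Theorem 3.1 holds at every layer, and all errors are at most $\Lambda^{CL}r_n$. A union bound gives probability at least $1-\delta$.

For the running time, all features, speeds and fields are evaluated layer by layer by a program of size $\mathrm{poly}(P)$. It uses arithmetic, positive parts and inverses of well-conditioned matrices. Automatic differentiation gives the divergences almost everywhere at polynomial cost. The remaining operations are averages, medians and eigendecompositions of order at most $dR\le P$. ∎

### S2.3 Proof of Theorem 3.3

We use a standard Gaussian mixture argument. Let $p=P/d^{L+1}=|\mathcal V_{L+1}|$. For either collection of filters, let $Z_v$ be the centered version of $(h^L\star B_1^{L+1})_v$, and let $\sigma^2$ be its variance. Let $\tau^2$ be one plus the larger of the two values of $\sigma^2$. Draw $w\sim N(0,I_p/p)$ once, and let
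$$Y=\sum_vw_vZ_v+\varepsilon,\qquad\varepsilon\sim N(0,\tau^2-\sigma^2),$$
with independent noise.

By Lemma S1 and the bound $\mathbb E(h^L_{v,r})^4\le4$, the quantities $\|Z_v\|_4$ and $\tau$ are bounded by a polynomial in $k$ and $R$. The same is true of $\|Y\|_4$ for fixed $w$ with $|w|\le2$. So Assumption 2 holds whenever $1/2\le|w|\le2$. This event fails with probability $O(1/p)\le0.01$.

Average over $w$. Given the $n$ images, the responses have law $N(0,\tau^2I+E)$, where
$$E_{aa'}=\frac1p\sum_vZ_v(X_a)Z_v(X_{a'})-\sigma^2\mathbb I\{a=a'\}.$$
Each entry is an average of $p$ centered, locally dependent variables with $L^2$ norm $\lesssim1$. Thus $\mathbb E|E|^2\lesssim n^2/p$.

Since $\tau^2I+E\succeq I$, the eigenvalues $x$ of $E/\tau^2$ satisfy $1+x\ge\tau^{-2}$. The Kullback–Leibler divergence from $N(0,\tau^2I)$ is therefore
$$\frac12\sum_x\big(x-\log(1+x)\big)\le\frac12\sum_x\frac{x^2}{1+x}\le|E|^2.$$
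For large $C$, Pinsker's inequality puts both mixtures within total variation $0.1$ of the same law, namely Gaussian images with independent $N(0,\tau^2)$ responses. Any test thus errs with probability at least $0.4$ under one of the mixtures. For that collection of filters, some $w$ with $1/2\le|w|\le2$ gives error probability at least $0.39>1/3$. ∎
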